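# On the Iri–Imai Method for Conically Ordered Convex Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang proved a polynomial iteration bound for an Iri–Imai type potential reduction method applied to conically ordered convex programs with harmonically convex constraint functions. We give a short, self-contained proof of this theorem. One sum-of-squares identity yields the convexity of the multiplicative barrier, the validity of the lower bounds, and the decrease of the potential. As in the original theorem, the barrier of the cone is logarithmically homogeneous and self-concordant, an optimal solution is assumed to exist, and the composite barrier is assumed to be bounded below. The two further conditions that Zhang places on the barrier, cone-consistence and positivity of the Hessian on the cone, need not be assumed. Our iteration bound is explicit and holds for every threshold in $(0,1]$ in the update of the lower bound. The output is guaranteed to be $\epsilon$-optimal when the threshold is at most an explicit constant. An example shows that the threshold printed in the original paper needs a correction for this purpose.

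**Keywords:** conic ordering, harmonic convexity, Iri–Imai method, potential reduction, self-concordance.

# 1 The problem and the assumptions

Let $h_1,\dots,h_k$ belong to a solid closed convex cone $\mathcal K\subseteq\mathbb R^l$, let $h_0\in\mathbb R^l$, and let $f_1,\dots,f_k$ be twice differentiable convex functions on $\mathbb R^n$. The *conically ordered convex program* of Zhang [11] is

$$
(P_{\mathcal K})\qquad
\begin{aligned}
&\text{minimize} && c^Tx\\
&\text{subject to} && Ax=b,\\
&&& p(x):=h_0-\sum_{j=1}^k f_j(x)h_j\in\mathcal K .
\end{aligned}
$$

Its feasible set $\mathcal F$ is closed and convex. Write $\mathcal F^\circ=\{x\in\mathcal F\mid p(x)\in\operatorname{int}\mathcal K\}$. We assume that there is an optimal solution $x^*$, with value $v^*$, and we exclude the trivial case in which $c^Tx$ is constant on $\{x\mid Ax=b\}$. Since $\mathcal F^\circ$ is open in that affine space, $c^Tx>v^*$ on $\mathcal F^\circ$.

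Two conditions are in force throughout.

**Condition 1.1** *$F$ is a convex $C^3$ function on $\operatorname{int}\mathcal K$ that tends to $+\infty$ at every boundary point. For some $\nu>0$,*

$$
F(ty)=F(y)-\nu\log t,\qquad |\nabla^3F(y)[z,z,z]|\le 2\big(\nabla^2F(y)[z,z]\big)^{3/2}
$$

*for all $y\in\operatorname{int}\mathcal K$, $t>0$ and $z\in\mathbb R^l$.*

**Condition 1.2** *The $f_j$ are harmonically convex on $\mathcal F$: for some $\lambda>0$, we have $\nabla^2f_j(x)\preceq\lambda\nabla^2f_j(x')$ for all $x,x'\in\mathcal F$ and all $j$.*

These are Conditions 3.1, 3.2 and 3.4 of [11]. The main theorem of that paper, Theorem 3.9, bounds the number of iterations of a potential reduction method by a polynomial. It imposes two more conditions on $F$, namely

$$
\big(\nabla^2F(y)[z,z]\big)^{1/2}\le-\kappa\nabla F(y)[z]
\qquad\text{and}\qquad
\nabla^2F(y)[z,z']\ge0
\tag{1}
$$

for all $y\in\operatorname{int}\mathcal K$ and $z,z'\in\mathcal K$. The first, called cone-consistence, always holds with $\kappa=1$, as we recall in Section 2. The second plays no part in our proof, which is given in Section 3. Section 4 concerns the threshold used in the method.

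# 2 The barrier inequalities

Fix $y\in\operatorname{int}\mathcal K$ and put

$$
\ell(z)=-\nabla F(y)[z],\qquad \langle z,z'\rangle=\nabla^2F(y)[z,z'],\qquad \|z\|=\langle z,z\rangle^{1/2}.
$$

It does no harm if $\|\cdot\|$ is only a seminorm. Differentiating the homogeneity relation gives

$$
\langle y,z\rangle=\ell(z),\qquad \|y\|^2=\ell(y)=\nu. \tag{2}
$$

We need two standard facts from the theory of Nesterov and Nemirovskii [6]; see also [5, Chapter 4]. The first is the theorem on recession directions, as stated in [7, Theorem 1]. We include the usual proofs.

**Lemma 2.1**

(a) *If $z\in\mathcal K$, then $\|z\|\le\ell(z)$.*

(b) *If $\|z\|\le1/2$, then $y+z\in\operatorname{int}\mathcal K$ and $F(y+z)\le F(y)-\ell(z)+\|z\|^2$.*

**Proof.** Let $\psi(t)=F(y+tz)$ and $r=\|z\|$. By self-concordance, $(\psi''+\eta)^{-1/2}$ is 1-Lipschitz for every $\eta>0$. Letting $\eta\downarrow0$, we find for $t\ge0$ in the domain of $\psi$ that

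$$
\frac{r^2}{(1+tr)^2}\le\psi''(t)\le\frac{r^2}{(1-tr)^2},
$$

where the upper bound requires $tr<1$.

(a) By continuity we may take $z\in\operatorname{int}\mathcal K$. The convex function $\psi(t)=F(z+y/t)-\nu\log t$ tends to $-\infty$ as $t\to\infty$, so $\psi'\le0$. Hence $\ell(z)=-\psi'(0)\ge\int_0^\infty\psi''(t)\,dt\ge r$.

(b) Integrating the upper bound twice gives

$$
\psi(t)-\psi(0)+t\ell(z)\le-tr-\log(1-tr)\le t^2r^2
$$

for all $t\in[0,1]$ in the domain of $\psi$. As $F$ is a barrier, that domain must contain all of $[0,1]$. Now take $t=1$. **Q.E.D.**

Part (a) with $z=y$ shows that $\nu\ge1$. Section 2 of [11] presents the function $-\log(q-p\,b(x/p))$, in the notation used there, as self-concordant but not cone-consistent. This does not conflict with (a). That function stays bounded along $(p,q,x)=(p,1,0)$ as $p\downarrow0$, so it is not a barrier for its cone.

# 3 The potential reduction method

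Fix $\gamma\ge\nu+1$; the choice in [11] is $\gamma=\nu+\sqrt\nu$. Put

$$
\sigma=\gamma-\nu\ge1,\qquad \Lambda=\max\{1,\lambda\}.
$$

For $x\in\mathcal F^\circ$ and $v<c^Tx$, the potential and the multiplicative barrier are

$$
\phi(x;v)=\gamma\log(c^Tx-v)+F(p(x)),\qquad G(x;v)=e^{\phi(x;v)}.
$$

For linear programming, Iri and Imai [3] introduced $G$, proved its convexity, and proposed minimizing it by Newton's method. Iri [2] proved that their method is polynomial, and Sturm and Zhang [9] sharpened the bound. Harmonically convex constraints were treated in [10, 8], and conic orderings in [11].

We keep the plan of [11], which credits it to [2]: first test the derivatives of $G$ in the direction $x^*-x$, then estimate the gain from a Newton step. The simplification comes from measuring the change in $p(x)$ relative to the change in the gap $c^Tx-v$. This use of homogeneity is the idea behind Karmarkar's projective method [4]; compare Bayer and Lagarias [1] and, for general cones, [6, Chapter 4].

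Fix $x\in\mathcal F^\circ$ and $v<c^Tx$, and use the notation of Section 2 at $y=p(x)$. For $d\in\ker A$ let

$$
g=g(d)=\frac{\nabla G(x;v)[d]}{G(x;v)},\qquad Q=Q(d)=\frac{\nabla^2G(x;v)[d,d]}{G(x;v)}.
$$

We shall express both in terms of

$$
a=\frac{c^Td}{c^Tx-v},\qquad u=p'(x)d-ay,\qquad w=\sum_{j=1}^k\nabla^2f_j(x)[d,d]\,h_j\in\mathcal K
$$

and the quadratic form

$$
S=S(d)=\sigma a^2+\|u\|^2+\ell(w).
$$

All three terms of $S$ are nonnegative, and $S\ge a^2$.

**Lemma 3.1** *For every $d\in\ker A$,*

$$
g=\sigma a-\ell(u),\qquad Q=g^2-2ag+S,\qquad S\le2(Q+g^2). \tag{3}
$$

*If moreover $x+d\in\mathcal F$, then there is $\rho\in\mathcal K$ such that*

$$
p(x+d)=(1+a)y+u-\rho,\qquad \frac{\ell(w)}{2\lambda}\le\ell(\rho)\le\frac{\lambda\,\ell(w)}2. \tag{4}
$$

**Proof.** We have $p'(x)d=ay+u$ and $p''(x)[d,d]=-w$. The chain rule and (2) give

$$
g=\nabla\phi[d]=\gamma a-\ell(ay+u)=\sigma a-\ell(u)
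$$

and

$$
\begin{aligned}
Q-g^2=\nabla^2\phi[d,d]&=-\gamma a^2+\|ay+u\|^2+\ell(w)\\
&=-\sigma a^2+2a\ell(u)+\|u\|^2+\ell(w)=S-2ag.
\end{aligned}
$$

Consequently $2(Q+g^2)-S=(2g-a)^2+(S-a^2)\ge0$.

Taylor's theorem gives the equality in (4) with $\rho=\frac12\sum_j\nabla^2f_j(\xi_j)[d,d]\,h_j$, where $\xi_j\in[x,x+d]\subseteq\mathcal F$. Since $\ell(h_j)\ge0$, the inequalities follow term by term from Condition 1.2. **Q.E.D.**

The formula for $Q$ can be written as

$$
Q=(g-a)^2+(\sigma-1)a^2+\|u\|^2+\ell(w),
$$

so $G$ is convex. The method inverts its Hessian, and as in [11] we take it for granted that $Q$ is nonsingular on $\ker A$. (For $\sigma>1$ this is no restriction. The last display shows that the null space of $Q$ is independent of $v$ and that $g$ vanishes on it, so one may work on a complement.)

Let $d_N\in\ker A$ be the Newton direction of $G$, that is, the minimizer of $g(d)+\frac12Q(d)$. Put

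$$
\Delta(x;v):=-g(d_N)=Q(d_N)=\max_{0\ne d\in\ker A}\frac{g(d)^2}{Q(d)}, \tag{5}
$$

where the last equality is the Cauchy–Schwarz inequality. We first show that $\Delta$ is not small when $v=v^*$.

**Lemma 3.2** *For every $x\in\mathcal F^\circ$,*

$$
\Delta(x;v^*)\ge\delta_*:=\Big(2+\frac{\lambda}{2\sigma}\Big)^{-1}.
$$

**Proof.** Take $v=v^*$ and $d=x^*-x$. Then $a=-1$, so (4) says that $u=p(x^*)+\rho\in\mathcal K$. Put $s=\ell(u)$. Lemma 2.1(a) and (4) give $\|u\|\le s$ and $\ell(w)\le2\lambda\ell(\rho)\le2\lambda s$. By (3), $g=-(\sigma+s)\neq0$ and

$$
Q=g^2+(2g+\sigma)+\|u\|^2+\ell(w)\le g^2+s^2+2\lambda s\le\Big(2+\frac\lambda{2\sigma}\Big)g^2,
$$

because $g^2\ge s^2$ and $g^2\ge4\sigma s$. Now apply (5). **Q.E.D.**

Next we show that the potential can be reduced whenever $\Delta$ is not small.

**Lemma 3.3** *Let $x\in\mathcal F^\circ$, $v<c^Tx$ and $0<\delta\le1$, and suppose that $\Delta(x;v)\ge\delta$. Put*

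$$
\beta=\frac{\delta}{64\Lambda},\qquad d=\frac{4\beta}{\Delta(x;v)}\,d_N.
$$

*Then $x+d\in\mathcal F^\circ$, $c^T(x+d)>v$, and $\phi(x+d;v)\le\phi(x;v)-\beta$.*

**Proof.** By (5), $g=-4\beta$ and $Q\le16\beta^2/\delta$. Therefore (3) gives

$$
S\le\frac{64\beta^2}{\delta}=\frac\beta\Lambda\le\frac1{(8\Lambda)^2}. \tag{6}
$$

In particular $|a|\le1/8$, and $c^T(x+d)-v=(1+a)(c^Tx-v)>0$.

Suppose for the moment that $x+d\in\mathcal F$. By (4),

$$
p(x+d)=(1+a)(y+z),\qquad\text{where } z=\frac{u-\rho}{1+a}.
$$

Here $\|u\|\le\sqrt S$ and $\|\rho\|\le\ell(\rho)\le\Lambda S/2\le\sqrt S/16$. Hence

$$
\|z\|^2\le\Big(\frac87\cdot\frac{17}{16}\Big)^2S\le\frac32\,\beta<\frac14,
$$

and Lemma 2.1(b) shows that $x+d\in\mathcal F^\circ$.

This argument used only the bound (6), which also holds for $td$ with $0\le t\le1$. So the segment $[x,x+d]$ meets the closed set $\mathcal F$ and the relatively open set $\mathcal F^\circ$ in the same nonempty set. By connectedness the whole segment lies in $\mathcal F^\circ$, and the supposition is justified.

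Finally, homogeneity, Lemma 2.1(b) and (3) give

$$
\begin{aligned}
\phi(x+d;v)-\phi(x;v)&=\sigma\log(1+a)+F(y+z)-F(y)\\
&\le\sigma a-\ell(z)+\|z\|^2\\
&=\frac{g+\sigma a^2+\ell(\rho)}{1+a}+\|z\|^2 .
\end{aligned}
$$

By (4) and (6), $\sigma a^2+\ell(\rho)\le\Lambda S\le\beta$. The last line is therefore at most $-\frac89\cdot3\beta+\frac32\beta\le-\beta$. **Q.E.D.**

We can now state the method of [11], with its threshold $\delta\in(0,1]$ left as a parameter.

### The Iri–Imai Type Method

*Input:* $x^0\in\mathcal F^\circ$, a lower bound $v^0\le v^*$, and a precision $\epsilon>0$.

**Step 0.** Set $(x,v):=(x^0,v^0)$.

**Step 1.** If $c^Tx-v\le\epsilon$, return $x$.

**Step 2.** If $\Delta(x;v)<\delta$, raise $v$ to the first value at which $\Delta(x;v)=\delta$.

**Step 3.** Compute $d_N$ at $(x,v)$. Replace $x$ by a minimizer of $\phi(\cdot\,;v)$ on the ray $\{x+td_N\mid t\ge0\}$, and return to Step 1.

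Step 2 always ends with $v<c^Tx$. To see this, fix $d\in\ker A$ with $c^Td\ne0$ and let $v\uparrow c^Tx$. Then $|a|\to\infty$, $g=\gamma a+O(1)$ and $Q=g^2-\gamma a^2+O(1)$, so $g^2/Q\to\gamma/(\gamma-1)>1$. By (5), the continuous function $\Delta(x;\cdot)$ reaches $\delta$ before $v$ reaches $c^Tx$.

Step 3 need not be exact. Any point of the ray that is at least as good as the point of Lemma 3.3 will do, and this is how we read the step if the minimum is not attained. Should the search reach a feasible point with $c^Tx=v$, the method stops there.

**Theorem 3.4** *Suppose that Conditions 1.1 and 1.2 hold, that $(P_{\mathcal K})$ has an optimal solution, and that $F(p(x))\ge-L$ on $\mathcal F^\circ$. Let $\gamma\ge\nu+1$ and $0<\delta\le1$. Then the method stops after at most*

$$
\left\lceil\frac{64\Lambda}{\delta}\,\max\Big\{0,\ \log G(x^0;v^0)+L+\gamma\log\frac1\epsilon\Big\}\right\rceil \tag{7}
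$$

*iterations. If $\delta\le\delta_*$, then $v\le v^*$ throughout, and the output is a feasible point with $c^Tx-v^*\le\epsilon$.*

**Proof.** Step 2 does not increase $\phi$, and it leaves $\Delta(x;v)\ge\delta$. By Lemma 3.3, Step 3 then decreases $\phi$ by at least $\beta=\delta/(64\Lambda)$. If the test in Step 1 still fails after $j$ iterations, then

$$
\gamma\log\epsilon-L<\phi(x;v)\le\log G(x^0;v^0)-j\beta .
$$

This proves (7).

If $\delta\le\delta_*$, then $\Delta(x;v^*)\ge\delta$ by Lemma 3.2, so Step 2 never carries $v$ past $v^*$. At termination, $c^Tx-v^*\le c^Tx-v\le\epsilon$. **Q.E.D.**

To recover Theorem 3.9 of [11], take $\gamma=\nu+\sqrt\nu$ and the threshold

$$
\delta_Z=(2+2\kappa^2+2\lambda\kappa)^{-1/2}
$$

used there. That theorem assumes polynomial bounds on $|L|$ and $\log G(x^0;v^0)$. Under those assumptions (7) is bounded by a polynomial in $\nu$, $\kappa$, $\lambda$ and $\log\frac1\epsilon$, which is its assertion. The same is true for the thresholds $\delta_Z^2$ and $\delta_*$.

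Suppose in particular that $\gamma=\nu+\sqrt\nu$, $\delta=\delta_*$, $\lambda=O(1)$, and $\log G(x^0;v^0)+L=O(\nu\log\frac1\epsilon)$. Then (7) is $O(\nu\log\frac1\epsilon)$ for every barrier satisfying Condition 1.1. In [11] this order is stated for symmetric cones, while the order stated under (1) with fixed $\kappa$ is $O(\nu^{1.5}\log\frac1\epsilon)$.

The savings over [11] have two sources. First, (3) replaces both discriminant arguments of that paper and the ensuing estimates of the Newton direction by the single bound (6). Second, Taylor remainders are compared through the linear functional $\ell$, which always respects the conic order. In [11] they are compared through the local norm, and this is what requires the second condition in (1).

# 4 Thresholds and lower bounds

Termination holds for every threshold in $(0,1]$, but the stopping test certifies accuracy only while $v\le v^*$. On this point [11] needs a small correction. Its Theorem 3.5 asserts that $\Delta(x;v^*)\ge\delta_Z$, whereas inequalities (32) and (38) in its proof give $\Delta(x;v^*)\ge\delta_Z^2$.

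Both conclusions of Theorem 3.4 apply to the corrected threshold $\delta_Z^2$. Indeed, putting $z=y$ in (1) gives $\kappa\ge1/\sqrt\nu$. For $\sigma=\sqrt\nu$ it follows that $\delta_Z^{-2}\ge2+2\lambda/\sigma\ge\delta_*^{-1}$. Both conclusions also apply to the printed threshold whenever $\delta_Z\le\delta_*$, which for $\kappa=1$ means $\lambda\le8(\nu-\sqrt\nu)$.

For large $\lambda$ the printed threshold can produce an inaccurate output. Take $\mathcal K=\mathbb R_+$ and $F(y)=-4\log y$, so that $\nu=4$, $\gamma=6$, and (1) holds with $\kappa=1$. For $\eta>0$ consider

$$
\text{minimize } x\quad\text{subject to}\quad f_1(x):=x^2+\sqrt{x^2+\eta^2}-\eta\le h_0:=f_1(1).
$$

Here $\mathcal F=[-1,1]$, $v^*=-1$ and $0<h_0<2$. Since $2\le f_1''\le f_1''(0)=2+1/\eta$, Condition 1.2 holds with $\lambda=f_1''(0)/2$. At $x=0$, $v=v^*$ and $d=1$ we have $g=6$ and $Q=30+8\lambda/h_0>4\lambda$. If $\eta$ is so small that $\lambda\ge200$, then

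$$
\Delta(0;v^*)<\frac9\lambda<\frac1{\sqrt{4+2\lambda}}=\delta_Z .
$$

Started from $(x^0,v^0)=(0,v^*)$ with threshold $\delta_Z$ and $\epsilon<1$, the method thus raises $v$ at once to a value $v^1>v^*$ that does not depend on $\epsilon$. Every later iterate has objective value at least $v^1$. Hence the output is not $\epsilon$-optimal when $\epsilon<v^1-v^*$, and the accuracy statement of Theorem 3.4 cannot be extended to $\delta_Z$ in general.

## References

[1] D.A. Bayer and J.C. Lagarias, *Karmarkar's linear programming algorithm and Newton's method*, Mathematical Programming 50, 291–330, 1991.

[2] M. Iri, *A proof of the polynomiality of the Iri-Imai method*, Journal of Complexity 9, 269–290, 1993.

[3] M. Iri and H. Imai, *A multiplicative barrier function method for linear programming*, Algorithmica 1, 455–482, 1986.

[4] N. Karmarkar, *A new polynomial-time algorithm for linear programming*, Combinatorica 4, 373–395, 1984.

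[5] Yu. Nesterov, *Introductory lectures on convex optimization: a basic course*, Kluwer Academic Publishers, 2004.

[6] Yu. Nesterov and A. Nemirovskii, *Interior-point polynomial algorithms in convex programming*, Studies in Applied Mathematics 13, SIAM, Philadelphia, 1994.

[7] Yu. Nesterov and L. Tunçel, *Local superlinear convergence of polynomial-time interior-point methods for hyperbolic cone optimization problems*, arXiv:1412.1857, 2014.

[8] J.F. Sturm and S. Zhang, *A potential reduction method for harmonically convex programming*, Journal of Optimization Theory and Applications 84, 181–205, 1995.

[9] J.F. Sturm and S. Zhang, *New complexity results for the Iri-Imai method*, Annals of Operations Research 62, 539–564, 1996.

[10] S. Zhang, *Convergence property of the Iri-Imai algorithm for some smooth convex programming problems*, Journal of Optimization Theory and Applications 82, 121–138, 1994.

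[11] S. Zhang, *On conically ordered convex programs*, manuscript, The Chinese University of Hong Kong, May 2003; revised December 2004.
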